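# Almost Sure Convergence and Divergence of Finite Dimensional Transport Maps on Wiener Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(W,\mu,H)$ be an infinite dimensional abstract Wiener space and let $\nu$ be a probability at finite Cameron–Martin Wasserstein distance from $\mu$. For $\nu=L\cdot\mu$, Feyel and Üstünel obtained the optimal displacement $\nabla\phi$ as the mean square limit of the optimal displacements $\nabla\phi_n$ between the finite dimensional marginals. We show that this cannot be improved to almost sure convergence in $H$, even for finite entropy. For every total increasing sequence of regular projections we construct a strictly positive density, of class $L\log^qL$ for all $q<2$, such that
$$\sup_n|\nabla\phi_n|_H=\infty\quad\text{almost surely.}$$
Three convergence theorems delimit this example. For every $\nu$ at finite distance, $\phi_n$ converges almost surely. For the same $\nu$, $\nabla\phi_n$ converges almost surely in the topology of $W$. If $\nu$ has a density in $L^p(\mu)$ for some $p>1$, then $\nabla\phi_n$ converges almost surely in $H$.

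## 1 Introduction

By the theorem of Brenier and McCann [4, 13], the problem of Monge with quadratic cost on $\mathbb R^d$ is solved, for an absolutely continuous source, by the gradient of a convex function. Feyel and Üstünel [9] carried this theory over to an abstract Wiener space $(W,\mu,H)$. The natural distance there is given by
$$d_H^2(\mu,\nu)=\inf_\beta\int_{W\times W}|x-y|_H^2\,d\beta(x,y),$$
where $\beta$ runs over the couplings of $\mu$ and $\nu$.

Suppose that $\nu=L\cdot\mu$ and that this distance is finite, as it is when $L$ has finite entropy. The construction of [9, Theorem 4.1] takes finite rank projections $\pi_n$ increasing to the identity and the Brenier maps $I+\nabla\phi_n$ from $\pi_n\mu$ to $\pi_n\nu$. It shows that $\phi_n$ converges in the Sobolev space $\mathbb D_{2,1}$ to the potential $\phi$ of the optimal map.

The densities of the marginals form a martingale, so they converge almost surely. In the problem linearized at $L=1$, the vectors $\nabla\phi_n$ form an $H$-valued martingale as well. It is therefore natural to ask whether the construction converges almost surely.

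The earlier results known to us concern convergence in the mean. To obtain pointwise limits, Feyel and Üstünel pass to convex combinations, and Fang and Nolot [8, Theorem 1.1] to Cesàro means of a subsequence. An inequality of Kolesnikov ([10], see also [3, Proposition 2.4]) bounds the mean square increments of the inverse maps by the increments of the entropy. The almost sure limits in the study of the Monge–Ampère equation in [9, Section 7] are taken along the conditional expectations of $\phi$, which cannot be formed before $\phi$ is known; see [2, 3] for further results on that equation. We have found no previous result, positive or negative, on almost sure convergence of the whole sequence.

Section 2 fixes the notation. Sections 3 and 4 contain our main result, Theorem 4.1. For any given sequence of projections there is a density $L>0$ with
$$E[L(\log^+L)^q]<\infty\quad\text{for all }1\le q<2$$
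such that $(\nabla\phi_n)$ is almost surely unbounded in $H$. In particular the sequence does not even converge weakly in $H$.

The idea is the following. If the target nearly vanishes on a narrow strip, the points sent into the strip form a much thinner layer. A weak correlation with the later coordinates makes this layer move like a Brownian path as $n$ grows, at little cost in entropy. We then force a long displacement on the mass which lands in two strips at once. This mass is of order $w^2$, where $w$ is the thickness of a layer, and the required logarithmic density is of order $1/w$, both up to logarithmic factors. This accounts for the exponent 2. The intersections of two layers are very small for each $n$, but together they sweep a set whose probability is bounded from below.

The remaining sections determine what does converge. In Section 5 we prove that $\phi_n\to\phi$ almost surely whenever $d_H(\mu,\nu)<\infty$, even for singular $\nu$. The lattice structure of the dual problem replaces the martingale property. Under the same hypothesis, Section 6 shows that the maps converge almost surely in $W$. Hence the norm of $H$ in the example cannot be replaced by any continuous seminorm of $W$. In Section 7 we prove almost sure convergence in $H$ when $L\in L^p(\mu)$ for some $p>1$. Hence the logarithmic moments in the example cannot be replaced by a power. The classes from $L\log^2L$ up to, but excluding, the spaces $L^p$ are not settled here.

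## 2 Preliminaries and notations

Let $W$ be a separable Fréchet space with a centered Gaussian measure $\mu$ of full support, whose Cameron–Martin space $H$ is infinite dimensional. We write $E$ for expectation, and $|\cdot|$ for the norm of $H$ and for Euclidean norms. The letter $\gamma$, or $\gamma_d$, denotes the standard Gaussian measure of a Euclidean space and also its density. A function $g$ on such a space is *1-convex* if $g+|\cdot|^2/2$ is convex. A star denotes the Legendre transform.

We fix a total increasing sequence $(\pi_n)$ of regular projections. These are finite rank orthogonal projections of $H$ which extend continuously to $W$ and increase to $I_H$. Put $H_n=\pi_nH$ and $V_n=\sigma(\pi_n)$. A function on $H_n$ is identified with its composition with $\pi_n$. We have $\pi_nx\to x$ almost surely, and $E[\varrho(x-\pi_nx)]\to0$ for each continuous seminorm $\varrho$ on $W$ [1, Section 3.5].

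Let $\eta$ be a probability on $\mathbb R^d$ with finite second moment. We use the following facts.

**(a)** There is a finite convex function $\Phi$, unique up to a constant, such that $\nabla\Phi$ sends $\gamma$ to $\eta$. This Brenier map induces the unique optimal coupling [4, 13]. In particular the Brenier map of a product measure is the product of the Brenier maps. The *gap function*
$$F(x,y)=\Phi(x)+\Phi^*(y)-(x,y)$$
is nonnegative, and every coupling $(X,Y)$ of $\gamma$ and $\eta$ satisfies
$$\tfrac12E|X-Y|^2=\tfrac12W_2^2(\gamma,\eta)+E[F(X,Y)],\tag{2.1}$$
where $W_2$ is the Euclidean Wasserstein distance.

**(b)** If $\eta$ has a Lebesgue density, again written $\eta$, then $\nabla\Phi$ is injective outside a null set. Moreover $\eta(\nabla\Phi)\det\nabla^2\Phi=\gamma$ almost everywhere, with the Alexandrov Hessian [14].

**(c)** If $\eta_j\to\eta$ for $W_2$, the Brenier maps converge in measure [15, Corollary 5.23]. When the limit is the identity, monotonicity makes the convergence locally uniform.

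**(d)** If $\eta=e^{-V}dx$ with $V$ smooth on $\mathbb R^d$, then $\nabla\Phi$ is a smooth diffeomorphism, by Caffarelli's regularity theory (see [6]). If also $\partial_e^2V\le1$ for a unit vector $e$, then $\partial_e^2\Phi^*\le1$. This is the directional form of Caffarelli's contraction theorem ([5], [11, Theorem 2.2]).

We also use the Gaussian Poincaré inequality, the Prékopa–Leindler inequality, and Talagrand's inequality $d_H^2(\mu,f\cdot\mu)\le2E[f\log f]$ [9, Theorem 3.1].

Let now $D=d_H(\mu,\nu)<\infty$. The optimal coupling is unique and is induced by a map [9, Theorem 6.1]. Put $\nu_n=\pi_n\nu$. Let $\phi_n$ be the 1-convex function on $H_n$ with $E[\phi_n]=0$ such that $I+\nabla\phi_n$ sends $\gamma$ to $\nu_n$. Projecting couplings shows that $D_n^2=E|\nabla\phi_n|^2$ is nondecreasing and at most $D^2$. The Poincaré inequality gives $E[\phi_n^2]\le D^2$.

## 3 An estimate in the plane

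In this section and the next, $c,C$ denote positive absolute constants, $N$ is a large integer, and
$$\varepsilon=N^{-2},\qquad r=N^{-4},\qquad w=e^{-N}.$$
Choose a smooth even function $\ell$ on $\mathbb R$ with $\int\ell\,d\gamma=1$ and
$$w/r\le\ell\le3,\qquad \ell=w/r\ \text{ on }[-r,r],\qquad \ell=1\ \text{ outside }[-3r,3r].$$
For $\theta\in[\varepsilon,2\varepsilon]$ define
$$\eta_\theta(dy,dv)=\ell(y)\gamma(y)\gamma(v-\theta y)\,dy\,dv,$$
and let $F_\theta$ be its gap function. The following lemma finds a layer which is transversal to the second coordinate direction, and which cannot be sent outside the strip $\{|y|<r\}$ without a definite loss.

**Lemma 3.1** *For $N$ large and every $\theta\in[\varepsilon,2\varepsilon]$ there is a Borel set $G_\theta\subset\mathbb R^2$ such that:*

1. *$cw\le\gamma_2(G_\theta)\le Cw$;*
2. *for every $x$, the set $\{z:(x,z)\in G_\theta\}$ has diameter at most $Cw/\varepsilon$;*
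3. *$F_\theta((x,z),(y,v))\ge crw$ whenever $(x,z)\in G_\theta$ and $|y|\ge r$.*

**Proof:** Let $\sigma$ be the increasing map which sends $\ell\cdot\gamma$ to $\gamma$. It is odd and equals the identity outside $[-3r,3r]$, so $|\sigma(y)-y|\le3r$. Under $\eta_\theta$ the pair $(\sigma(y),v-\theta y)$ is standard Gaussian. Hence $W_2(\gamma_2,\eta_\theta)\le C(r+\varepsilon)$.

Let $\Phi(x,z)$ be the Brenier potential, which is smooth by (d). We denote its partial derivatives by subscripts. By (c), for $N$ large, $\nabla\Phi$ is within $1/2$ of the identity on $[-1,1]^2$. For $|y|\le r$ and $|z|\le1$, the equation
$$\Phi_1(X(y,z),z)=y$$
therefore defines a smooth function $X$ with values in $(-1,1)$. It satisfies $\partial_yX=1/\Phi_{11}$ and $\partial_zX=-\Phi_{12}/\Phi_{11}$.

We first bound the thickness from below. Applying (d) in the direction $v$ gives $\Phi_{11}/\det\nabla^2\Phi\le1$. Consequently
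$$\partial_yX\ge\frac1{\det\nabla^2\Phi}=\frac{\eta_\theta(\nabla\Phi)}{\gamma_2}\ge c_0\frac wr\tag{3.1}$$
on $[-r,r]\times[-1,1]$, with an absolute constant $c_0>0$.

Next we estimate the slope. We compare $\nabla\Phi$ with an explicit approximate inverse, as in the proof of Kolesnikov's inequality [10]. Put $\kappa=(1+\theta^2/4)^{-1/2}$. Writing $(y,v)=\nabla\Phi(x,z)$, define the vector field
$$S(x,z)=\Big(\frac{\sigma(y)}\kappa-\frac\theta2\zeta,\ \zeta\Big),\qquad \zeta=\kappa\Big(v-\frac\theta2y\Big).$$
Direct calculation gives
$$|S|^2=\sigma(y)^2+\Big(v-\theta y+\frac\theta2(y-\sigma(y))\Big)^2\tag{3.2}$$
and
$$\operatorname{div}S=\frac{\sigma'(y)\Phi_{11}}\kappa+\kappa\frac{\det\nabla^2\Phi}{\Phi_{11}}+\kappa\mathcal E,\qquad \mathcal E=\frac{(\Phi_{12}-\theta\Phi_{11}/2)^2}{\Phi_{11}}.$$
For positive $a,b$ we have $a+b\ge2+\log(ab)$. Thus
$$\operatorname{div}S\ge2+\log\big(\sigma'(y)\det\nabla^2\Phi\big)+\kappa\mathcal E.$$
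By the Monge–Ampère equation, the logarithm equals $\frac12(\sigma(y)^2+(v-\theta y)^2-x^2-z^2)$, which has mean zero under $\gamma_2$.

Since $\operatorname{div}S\ge0$ and $S\in L^2(\gamma_2)$, integration by parts with cut-off functions and Fatou's lemma give
$$\int\operatorname{div}S\,d\gamma_2\le\int\big(S,(x,z)\big)\,d\gamma_2\le1+\frac12\int|S|^2d\gamma_2.$$
Using (3.2), we conclude that
$$\kappa\int\mathcal E\,d\gamma_2\le\frac{\theta^2}8\int(y-\sigma(y))^2\ell(y)\,d\gamma(y)\le C\theta^2r^3.$$
The change of variable $dy=\Phi_{11}dx$ turns this into
$$\int_{-r}^r\int_{-1}^1(\partial_zX+\theta/2)^2\,dz\,dy\le C\theta^2r^3.$$
Hence there is $y_0\in[-r/4,r/4]$ such that $f=X(y_0,\cdot)$ satisfies $\int_{-1}^1|f'+\theta/2|\,dz\le C\theta r$.

Let $Z\subset[-1,1]$ be the set where the uncentered maximal function of $|f'+\theta/2|1_{[-1,1]}$ is at most $\theta/4$. By the weak type inequality, $Z$ has length at least $2-Cr\ge1$. Moreover
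$$|f(z)-f(z')|\ge\tfrac\theta4|z-z'|\qquad(z,z'\in Z).$$
The set
$$G_\theta=\{(x,z):z\in Z,\ |x-f(z)|\le c_0w/8\}$$
therefore has the first two properties.

Finally, let $(x,z)\in G_\theta$ and $|s|\le c_0w/8$. By (3.1), $|\Phi_1(x+s,z)-y_0|\le r/4$, so $|\Phi_1(x+s,z)|\le r/2$. For any $(y,v)$ with $|y|\ge r$, take $s=\operatorname{sign}(y)c_0w/8$. The definition of $\Phi^*$ gives
$$F_\theta((x,z),(y,v))\ge\Phi(x,z)-\Phi(x+s,z)+sy\ge c_0rw/16.\qquad\square$$

## 4 Construction of the example

We begin with a device which forces a prescribed part of the target to travel far, while hardly changing the rest of the transport. It uses the classical fact that the maximum of many independent Gaussian variables has a gradient of length one but very small fluctuations.

**Lemma 4.1** *Let $m\ge10$ be an integer, define $b$ by $\gamma_1([b,\infty))=1/m$, and let $R>0$. There is a probability density $h$ with respect to $\gamma_m$ such that*
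$$\|\log^+h\|_{L^2(h\cdot\gamma_m)}\le CR(b+R)\tag{4.1}$$
*and such that the following holds. Let $\eta$ be a probability on $\mathbb R^d$ with finite second moment and gap function $F$, and let $B$ be a Borel set with $\eta(B)=\alpha>0$. Let $((X,U),(Y,V))$ be the optimal coupling of $\gamma_d\otimes\gamma_m$ and*
$$\tilde\eta=\eta|_{B^c}\otimes\gamma_m+\eta|_B\otimes(h\cdot\gamma_m).$$
*Then*
$$E[F(X,Y)]+\frac12E\big[(|U-V|-R)^2\,1_B(Y)\big]\le\frac{CR\,\alpha\log(e/\alpha)}b.\tag{4.2}$$

**Proof:** Write $\bar u=\max_iu_i$. For $s\ge0$ we have $\gamma_1([t+s,\infty))\le e^{-ts-s^2/2}\gamma_1([t,\infty))$. It follows that
$$\gamma_m(\bar u>b+s)\le e^{-bs}\quad(s\ge0),\qquad \gamma_m(\bar u<b-s)\le\exp(-e^{bs/2})\quad(0\le s\le b).$$
The negative part of $\bar U$ has mean at most $2^{1-m}$, so the second bound yields $E\bar U\ge b-C/b$. For an event $A$ of probability $\alpha$, the first bound yields $E[(\bar U-b)1_A]\le\alpha s+e^{-bs}/b$. Taking $s=b^{-1}\log(1/\alpha)$, we obtain
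$$E[(\bar U-E\bar U)1_A]\le C\alpha\log(e/\alpha)/b.\tag{4.3}$$

Let $h\cdot\gamma_m$ be the image of $\gamma_m$ under the map which adds $R$ to the largest coordinate. This map is almost everywhere injective and is piecewise a translation. Hence $h(v)\le e^{R\bar v}$. Under $h\cdot\gamma_m$ the maximum has the law of $\bar U+R$, and (4.1) follows.

One coupling of $\gamma_d\otimes\gamma_m$ and $\tilde\eta$ applies the Brenier map of $\eta$ to the first variable and, when its value lies in $B$, applies the above map to the second. Its cost is $W_2^2(\gamma,\eta)+\alpha R^2$. By optimality and (2.1),
$$E[F(X,Y)]+\tfrac12E[|U-V|^21_B(Y)]\le\tfrac12\alpha R^2.$$
On the other hand, since $|U-V|\ge\bar V-\bar U$,
$$\tfrac12|U-V|^2\ge\tfrac12(|U-V|-R)^2+R(\bar V-\bar U)-\tfrac12R^2,$$
and $E[\bar V1_B(Y)]=\alpha(E\bar U+R)$. The left side of (4.2) is therefore at most $R\,E[(\bar U-E\bar U)1_B(Y)]$. Now apply (4.3). $\square$

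The next proposition is the finite dimensional form of the example. It excludes any dimension-free maximal inequality for the displacements in terms of the entropy.

**Proposition 4.1** *There is an absolute constant $c_1>0$ with the following property. For $1\le q<2$ and $\delta>0$, there are Euclidean spaces $\mathcal H_0,\dots,\mathcal H_K$ and a strictly positive probability density $L$ with respect to $\gamma$ on their orthogonal sum, such that $\log^+L\in L^2(L\cdot\gamma)$ and*
$$\int L(\log^+L)^q\,d\gamma\le\delta,\qquad \gamma\Big\{\max_{1\le k\le K}|T_k-I|>1/\delta\Big\}\ge c_1.$$
*Here $T_k$ is the Brenier map from $\gamma$ to the marginal of $L\cdot\gamma$ on $\mathcal H_0\oplus\dots\oplus\mathcal H_k$.*

**Proof:** We keep the notation of Section 3 and put
$$M=N^3,\qquad \alpha_0=(Mw)^2,\qquad K=\lceil1/\alpha_0\rceil,\qquad t_0=0,\qquad t_k=1+k/K\quad(1\le k\le K).$$
In Lemma 4.1 take $R=N$, and choose $m$ so that $N^7/w\le b\le2N^7/w$.

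Let $\mathcal H_0=\mathbb R^{2M}\times\mathbb R^m$, with coordinates $(x,u)$. For $k\ge1$ let $\mathcal H_k=\mathbb R^{2M}$. We regard its coordinates as the normalized increments over $[t_{k-1},t_k]$ of independent Brownian motions $\beta^1,\dots,\beta^{2M}$. Define
$$B=\Big\{\min_{i\le M}|x_i|<r\Big\}\cap\Big\{\min_{i>M}|x_i|<r\Big\},$$
$$L=\big(1_{B^c}(x)+1_B(x)h(u)\big)\prod_{i=1}^{2M}\ell(x_i)\exp\big(\varepsilon x_i\beta_2^i-\varepsilon^2x_i^2\big).$$
This is a probability density. Under $L\cdot\gamma$ the $x_i$ are independent with law $\ell\cdot\gamma$, and, given $x$, the process $\beta^i$ has drift $\varepsilon x_i$. The mass $\alpha$ of $B$ lies between $c\alpha_0$ and $C\alpha_0$.

*The size of $L$.* Under $L\cdot\gamma$ write $\beta_2^i=2\varepsilon x_i+\sqrt2g_i$, where the $g_i$ are independent standard Gaussian variables, independent of $x$. Then
$$\log^+L\le(\log3)\,\#\{i:|x_i|\le3r\}+\varepsilon^2\sum_ix_i^2+\sqrt2\,\varepsilon\Big|\sum_ix_ig_i\Big|+1_B\log^+h.$$
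Since $Mr=M\varepsilon^2=1/N$, the first three terms have $L^2$-norm at most $CN^{-1/2}$. By (4.1), the last term is in $L^2$, and its $L^q$-norm is at most
$$C\alpha^{1/q}Nb\le CN^{14}w^{2/q-1}.$$
As $q<2$, we get $\int L(\log^+L)^qd\gamma\to0$ when $N\to\infty$.

*The layers.* Put $\theta_k=\varepsilon\sqrt{t_k}$, and define
$$\Gamma_k^i=\big\{(x_i,\beta^i_{t_k}/\sqrt{t_k})\in G_{\theta_k}\big\},\qquad A_k=\Big(\bigcup_{i\le M}\Gamma_k^i\Big)\cap\Big(\bigcup_{i>M}\Gamma_k^i\Big).$$
By independence and Lemma 3.1, $c\alpha_0\le\gamma(A_k)\le C\alpha_0$.

Let $1\le k<l$. Under $\gamma$, the conditional density of $\beta_{t_l}^i/\sqrt{t_l}$ given $(x_i,\beta_{t_k}^i)$ is at most $(t_l-t_k)^{-1/2}$. The first two assertions of Lemma 3.1 give
$$\gamma(\Gamma_k^i\cap\Gamma_l^i)\le\frac{Cw^2}{\varepsilon\sqrt{t_l-t_k}}.$$
Events with different upper indices are independent, and $M\varepsilon=N$. Therefore
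$$\gamma(A_k\cap A_l)\le C\Big(M^2w^2+\frac{Mw^2}{\varepsilon\sqrt{t_l-t_k}}\Big)^2\le C\alpha_0^2\Big(1+\frac K{N^2(l-k)}\Big).$$
Since $K\alpha_0\le2$ and $\log K\le2N$, summation gives
$$\sum_{k,l=1}^K\gamma(A_k\cap A_l)\le C.\tag{4.4}$$

*The displacement on the layers.* Fix $k\ge1$. The density of the $k$-th marginal depends only on the orthonormal coordinates $x_i$, $z_i=\beta_{t_k}^i/\sqrt{t_k}$ and $u$. Hence $T_k$ is the identity in the orthogonal directions. In these coordinates the marginal is the measure $\tilde\eta$ of Lemma 4.1 with $\eta=\eta_{\theta_k}^{\otimes2M}$. The gap function $F$ of $\eta$ is the sum of $2M$ copies of $F_{\theta_k}$. The right side of (4.2) is at most
$$CN^2\alpha_0w/N^7=C\alpha_0rw/N.$$

Suppose that $A_k$ occurs and that $Y\notin B$. In one of the two groups of indices, all the coordinates $y_i$ of $Y$ then satisfy $|y_i|\ge r$. Some index of that same group has $(x_i,z_i)\in G_{\theta_k}$. By Lemma 3.1, $F(X,Y)\ge crw$. Markov's inequality, applied to each term of (4.2), now gives
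$$\gamma\big(A_k\cap\{Y\notin B\}\big)+\gamma\{Y\in B,\ |U-V|<N-1\}\le C\alpha_0/N.$$
Thus, for $N$ large, $A_k'=A_k\cap\{|T_k-I|\ge N-1\}$ has probability at least $c\alpha_0$. By the Cauchy–Schwarz inequality and (4.4),
$$\gamma\Big(\bigcup_kA_k'\Big)\ge\frac{\big(\sum_k\gamma(A_k')\big)^2}{\sum_{k,l}\gamma(A_k\cap A_l)}\ge c.$$

Fix $N$ so large that $N-2>1/\delta$ and that the moment bound holds. To obtain strict positivity, replace $L$ by $(1-\lambda)L+\lambda$. This does not increase $L(\log^+L)^s$ for any $s>0$. By (c), for small $\lambda>0$, the event $\{\max_k|T_k-I|>N-2\}$ still has probability at least $c/2$. $\square$

**Theorem 4.1** *Let $(W,\mu,H)$ be an infinite dimensional abstract Wiener space and let $(\pi_n)$ be any total increasing sequence of regular projections. There is a probability density $L$, strictly positive almost surely, with*
$$E[L(\log^+L)^q]<\infty\quad\text{for every }1\le q<2,$$
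*such that the potentials associated with $\nu=L\cdot\mu$ satisfy*
$$\limsup_{n\to\infty}|\nabla\phi_n|_H=\infty\qquad\mu\text{-almost surely.}$$

**Proof:** For $j\ge1$ apply Proposition 4.1 with $q_j=2-1/j$ and $\delta_j=4^{-j}$. We obtain densities $L^{(j)}$ and spaces $\mathcal H_k^{(j)}$, $0\le k\le K_j$. Order the pairs $(j,k)$ lexicographically. Since $\dim H_n\to\infty$, we can choose integers $n(j,k)$, increasing in this order, and embed $\mathcal H_k^{(j)}$ isometrically in $H_{n(j,k)}$, orthogonally to the space $H_n$ chosen at the preceding step. The $L^{(j)}$ then become independent random variables on $W$.

The products $\Lambda_j=L^{(1)}\cdots L^{(j)}$ form a martingale. For $1\le q<2$,
$$\|\log^+\Lambda_j\|_{L^q(\Lambda_j\cdot\mu)}\le\sum_{i\le j}\|\log^+L^{(i)}\|_{L^q(L^{(i)}\cdot\mu)}.$$
Every term is finite, and the $i$-th is at most $2^{-i}$ once $q_i\ge q$. So $(\Lambda_j)$ is uniformly integrable and converges to a probability density $L$. Fatou's lemma gives the stated moments. All the factors are strictly positive, so $\{L>0\}$ is a tail event and has probability one.

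For $n=n(j,k)$, the density $E[L|V_n]$ is the product of $\Lambda_{j-1}$ and the $k$-th marginal density of $L^{(j)}$. These two factors depend on orthogonal sets of coordinates. By (a), $|\nabla\phi_n|\ge|T_k^{(j)}-I|$. The events
$$\Big\{\max_{1\le k\le K_j}|T_k^{(j)}-I|>4^j\Big\}$$
are independent and have probability at least $c_1$. By the Borel–Cantelli lemma, almost surely infinitely many of them occur. $\square$

**Remark 4.1** The density of Theorem 4.1 has finite entropy. Hence [9, Theorem 4.1] applies to it, and $E|\nabla\phi_n-\nabla\phi|^2\to0$.

## 5 Almost sure convergence of the potentials

In this section and the next we assume only that $D=d_H(\mu,\nu)<\infty$. Constants may depend on $D$, but not on the dimension. Put $\|f\|_0=E[|f|\wedge1]$.

For a continuous integrable function $g$ on $H_n$ define
$$Qg(y)=\inf_{x\in H_n}\Big(g(x)+\frac12|x-y|^2\Big),\qquad J(g)=\int Qg\,d\nu_n-E[g].$$
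These do not change when $g$ is regarded as a function on a larger $H_{n'}$. Evaluating $Qg$ at $x+\nabla\phi_n(x)$ shows that
$$J(g)\le J(\phi_n)=D_n^2/2.\tag{5.1}$$

The functional $J$ is supermodular. This property is known, and Léger and Sylvestre [12] use it to derive comparison principles. Here we combine it with the filtration.

**Lemma 5.1** *For $m\le n$, both $g=\max_{m\le k\le n}\phi_k$ and $g=\min_{m\le k\le n}\phi_k$ satisfy $J(g)\ge D_m^2/2$.*

**Proof:** We have $Q(g\wedge g')=Qg\wedge Qg'$ and $Q(g\vee g')\ge Qg\vee Qg'$. Hence, for $g$ on $H_n$ with $J(g)$ finite,
$$J(g\vee\phi_n)+J(g\wedge\phi_n)\ge J(g)+J(\phi_n).$$
By (5.1), each term on the left is at most $J(\phi_n)$. So each is at least $J(g)$. The claim follows by induction on $n$. $\square$

We also need to know that an almost maximizer of $J$ is close to $\phi_n$ up to a constant. The idea of deriving such a statement from the Brascamp–Lieb or Prékopa–Leindler inequality comes from Delalande and Mérigot [7]. The version below is adapted to unbounded potentials.

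**Lemma 5.2** *Let $g$ be continuous and integrable on $H_n$, with $J(g)\ge D_n^2/2-\Delta$, where $0<\Delta\le1$. Then there is a real number $\lambda$ such that $\|g-\phi_n-\lambda\|_0\le C\Delta^{1/3}$.*

**Proof:** For $t\in\{0,\frac12,1\}$ put
$$g_t(x)=\sup_y\Big((1-t)Q\phi_n(y)+t\,Qg(y)-\frac12|x-y|^2\Big),$$
omitting a term whose coefficient is zero. Then $g_0=\phi_n$, $g_1\le g$ and $g_{1/2}\le(g_0+g_1)/2$. These functions are finite, 1-convex and integrable. Also $Qg_1=Qg$ and $Qg_{1/2}\ge(Qg_0+Qg_1)/2$. Applying (5.1) to $g_1$ and to $g_{1/2}$ gives
$$E[g-g_1]\le\Delta,\qquad E\Big[\frac{g_0+g_1}2-g_{1/2}\Big]\le\frac\Delta2.\tag{5.2}$$
The parallelogram identity gives
$$g_{1/2}\Big(\frac{x+x'}2\Big)\le\frac{g_0(x)+g_1(x')}2+\frac{|x-x'|^2}8.$$

Let $a\ge1$ and $\omega(t)=\log(1+e^{-t/a})$. This function is positive, decreasing, convex and log-concave. Both $\omega$ and $\log\omega$ are $1/a$-Lipschitz. It follows that
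$$\omega\Big(g_{1/2}\Big(\frac{x+x'}2\Big)\Big)\ge e^{-|x-x'|^2/8}\sqrt{\omega(g_0(x))\,\omega(g_1(x'))}.$$
Since $\gamma(\frac{x+x'}2)=e^{|x-x'|^2/8}\sqrt{\gamma(x)\gamma(x')}$, the Prékopa–Leindler inequality yields
$$E[\omega(g_{1/2})]\ge\sqrt{E[\omega(g_0)]\,E[\omega(g_1)]}.$$

Adding a constant to $g$ does not change $J(g)$. We choose this constant so that $E[\omega(g_1)]=E[\omega(g_0)]$. Then, by (5.2),
$$E\Big[\frac{\omega(g_0)+\omega(g_1)}2-\omega\Big(\frac{g_0+g_1}2\Big)\Big]\le E\Big[\omega(g_{1/2})-\omega\Big(\frac{g_0+g_1}2\Big)\Big]\le\frac\Delta{2a}.$$
The integrand on the left is nonnegative and increases as $g_1$ moves away from $g_0$. Moreover $\omega''\ge c/a^2$ on $[-2a,2a]$. On $\{|g_0|\le a\}$ the integrand is therefore at least $ca^{-2}(|g_1-g_0|\wedge1)^2$. By Chebyshev's inequality and (5.2),
$$\|g-g_0\|_0\le\Delta+C\sqrt{a\Delta}+D^2/a^2.$$
Take $a=\Delta^{-1/3}$. $\square$

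**Theorem 5.1** *Assume that $d_H(\mu,\nu)<\infty$. Then $\phi_n$ converges almost surely and in $\mathbb D_{2,1}$ to a function $\phi$, and $I_W+\nabla\phi$ is the optimal map from $\mu$ to $\nu$. For each $h\in H$, $(\nabla\phi_n,h)\to(\nabla\phi,h)$ almost surely.*

**Proof:** The sequence $\tau_n=D_n^2/2-2^{-n}$ is bounded and strictly increasing. For an interval of integers $I=[m,n]$ put $\Delta_I=\tau_n-\tau_m$ and $\phi_I=\max_{k\in I}\phi_k$. We only consider large $m$, so that every $\Delta_I$ is as small as needed.

Let $m<n$. Lemma 5.2, applied to $\phi_m$, gives $\|\phi_m-\phi_n-\lambda\|_0\le\delta:=C\Delta_I^{1/3}$ for some $\lambda$. The function $\phi_m-\phi_n$ is centered and has $L^2$-norm at most $2D$. Integrating it over $\{|\phi_m-\phi_n-\lambda|\le1\}$, we find $(1-\delta)|\lambda|\le\delta+2D\sqrt\delta$. Hence
$$\|\phi_m-\phi_n\|_0\le C\Delta_I^{1/6}.\tag{5.3}$$
By Lemmas 5.1 and 5.2 there are also constants $\lambda_I$, equal to zero when $m=n$, such that
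$$\|\phi_I-\phi_n-\lambda_I\|_0\le C\Delta_I^{1/3}.\tag{5.4}$$

It remains to bound $\lambda_I$. If $m<n$, split $I$ according to whether or not $\tau_k\le(\tau_m+\tau_n)/2$. This gives nonempty intervals $I',I''$ with $\Delta_{I'},\Delta_{I''}\le\Delta_I/2$. Since $\phi_I=\phi_{I'}\vee\phi_{I''}$, the estimates (5.3) and (5.4) imply
$$\|\phi_I-\phi_n-(\lambda_{I'}\vee\lambda_{I''})\|_0\le C\Delta_I^{1/6}.$$
Comparing this with (5.4), and using that $\Delta_I$ is small, we get
$$|\lambda_I|\le\max(|\lambda_{I'}|,|\lambda_{I''}|)+C\Delta_I^{1/6}.$$
Induction on the cardinality of $I$ gives $|\lambda_I|\le C(1-2^{-1/6})^{-1}\Delta_I^{1/6}$. Thus $\|\phi_I-\phi_n\|_0\le C\Delta_I^{1/6}$.

The same argument applies to the minimum. Letting $n\to\infty$, we see that
$$O_m=\sup_{k,l\ge m}|\phi_k-\phi_l|\tag{5.5}$$
tends to zero in probability. Being decreasing, it tends to zero almost surely. So $\phi_n$ has an almost sure limit $\phi$. The sequence is bounded in $\mathbb D_{2,1}$, hence it also converges weakly to $\phi$ there.

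For $h\in H$ and $t>0$, 1-convexity gives
$$(\nabla\phi_n(x),h)\le\frac{\phi_n(x+th)-\phi_n(x)}t+\frac t2|h|^2.$$
Let $n\to\infty$, using the Cameron–Martin theorem. Then let $t\to0$; the difference quotients of $\phi$ converge in probability. We obtain $\limsup_n(\nabla\phi_n,h)\le(\nabla\phi,h)$ almost surely. Replacing $h$ by $-h$ proves the last assertion.

It follows that $\pi_j(I_W+\nabla\phi)$ has law $\nu_j$ for every $j$. The set $\{y:\pi_jy\to y\}$ has full $\mu$-measure and is invariant under translations by $H$. So it carries both $\nu$ and $(I_W+\nabla\phi)\mu$, and these measures coincide. Finally,
$$D^2\le E|\nabla\phi|^2\le\lim_nD_n^2\le D^2.$$
This proves optimality, and also strong convergence in $\mathbb D_{2,1}$. $\square$

## 6 Convergence of the maps in the topology of $W$

To pass from the potentials to their gradients, we must control a 1-convex function on a whole set of translates at once. We use a contact set argument of Alexandrov–Bakelman–Pucci type.

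**Lemma 6.1** *Let $g$ be finite and 1-convex on $\mathbb R^d$. Let $\varrho$ be a seminorm with $\int\varrho\,d\gamma\le1$, and let $\mathcal K=\{h:(h,\cdot)\le\varrho\}$. For $a\in\mathbb R$ and $s>0$,*
$$\gamma\Big\{x:\sup_{h\in\mathcal K}g(x+h)>a+1\Big\}\le e^{s+2}\gamma\{g\ge a\}+\frac1s.$$

**Proof:** Integrating $|(h,\cdot)|\le\varrho$ shows that $|h|^2\le\pi/2$ on $\mathcal K$. By mollification we may assume that $g$ is smooth. The function $\psi(v)=\int\varrho(v+u)\,d\gamma(u)$ is smooth and convex. It satisfies $\varrho\le\psi\le\varrho+1$, $\nabla\psi\in\mathcal K$, and
$$\operatorname{trace}\nabla^2\psi(v)=\int(\nabla\varrho(v+u),u)\,d\gamma(u)\le1.$$
Its Legendre transform is infinite outside $\mathcal K$ and takes values in $[-1,0]$ on $\mathcal K$.

Given $x$, let $h$ maximize $g(x+h)-\psi^*(h)$. Put $x'=x+h$ and $v_0=\nabla g(x')$. Then $g(x')\ge\sup_{\mathcal K}g(x+\cdot)-1$ and $h=\nabla\psi(v_0)$. In other words $x=\Theta(x')$, where $\Theta=I-\nabla\psi\circ\nabla g$.

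Put $P=\nabla^2\psi(v_0)$ and $A=\nabla^2g(x')$. The smooth function
$$v\mapsto g(x+\nabla\psi(v))-(v,\nabla\psi(v))+\psi(v)$$
is maximal at $v_0$, so its Hessian $PAP-P$ at this point is nonpositive. The eigenvalues of $PA$ are those of $P^{1/2}AP^{1/2}$, and are therefore real and at most 1. Since $A\ge-I$, their sum is at least $-\operatorname{trace}P\ge-1$. Hence
$$0\le\det\nabla\Theta(x')=\det(I-PA)\le e.$$

Consequently the set $\{x:\sup_{\mathcal K}g(x+\cdot)>a+1,\ \varrho(x)\le s\}$ is contained in $\Theta(\Omega)$, where
$$\Omega=\{g\ge a,\ |\det\nabla\Theta|\le e,\ \varrho\circ\Theta\le s\}.$$
On $\Omega$ we have $\gamma\circ\Theta\le e^{s+1}\gamma$. The area formula gives $\gamma(\Theta(\Omega))\le e^{s+2}\gamma\{g\ge a\}$. Finally, $\gamma\{\varrho>s\}\le1/s$. $\square$

**Theorem 6.1** *Assume that $d_H(\mu,\nu)<\infty$. Then $\nabla\phi_n\to\nabla\phi$ almost surely in the topology of $W$.*

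**Proof:** By Theorem 5.1, $\bar\phi=\sup_k|\phi_k|$ is finite almost surely. Let $\varrho$ be a continuous seminorm on $W$ with $E[\varrho]\le1$. By Jensen's inequality, its restriction to $H_n$ satisfies the hypothesis of Lemma 6.1. Take $g=\max_{k\le n}\phi_k$. For $k\le n$, 1-convexity gives
$$\varrho(\nabla\phi_k(x))=\sup_{h\in\mathcal K}(\nabla\phi_k(x),h)\le\sup_{h\in\mathcal K}g(x+h)-\phi_k(x)+1.$$
Applying the lemma and letting $n\to\infty$, we obtain
$$\mu\Big\{\sup_k\varrho(\nabla\phi_k)>2a+2\Big\}\le(1+e^{s+2})\,\mu\{\bar\phi\ge a\}+\frac1s.$$
Thus the variables $\sup_k\varrho(\nabla\phi_k)$ are bounded in probability, uniformly over all such $\varrho$.

Now let $\varrho$ be any continuous seminorm and put $\varrho_j(x)=\varrho(x-\pi_jx)$. Since $E[\varrho_j]\to0$, homogeneity shows that $\sup_k\varrho_j(\nabla\phi_k)\to0$ in probability. By Theorem 5.1, $\pi_j\nabla\phi_k\to\pi_j\nabla\phi$ almost surely for each $j$. Therefore
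$$\limsup_k\varrho(\nabla\phi_k-\nabla\phi)\le\sup_k\varrho_j(\nabla\phi_k)+\varrho_j(\nabla\phi).$$
The right side tends to zero in probability as $j\to\infty$, so the left side vanishes almost surely. Countably many seminorms define the topology of $W$, and the theorem follows. $\square$

## 7 Convergence of the maps in the Cameron–Martin norm

Assume now that $\nu=L\cdot\mu$ with $L\in L^p(\mu)$, $1<p<\infty$. Put $L_k=E[L|V_k]$ and $p'=p/(p-1)$. We shall dominate finitely many displacements by that of a single Brenier map, obtained by slightly lowering the cost.

**Lemma 7.1** *Let $0<s\le1/(5\sqrt{p'})$ and $m\le n$. There is a Brenier map $S$ on $H_n$, sending $\gamma$ to a measure $f\cdot\gamma$, such that almost everywhere*
$$f\le\max_{m\le k\le n}L_k^{1+s},\qquad \max_{m\le k\le n}|\nabla\phi_k|^2\le|S-I|^2+2(1+1/s)\,O_m,$$
*where $O_m$ is defined by (5.5).*

**Proof:** We work on $H_n$, and $k$ runs from $m$ to $n$. The gradient of $\Phi_k=\phi_k+|\cdot|^2/2$ sends $\gamma$ to $L_k\cdot\gamma$. We first bound its growth, with constants $c_n,C_n$ which may depend on $n$, $p$ and $L$.

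Suppose that $y=\nabla\Phi_k(x)\ne0$. By monotonicity, $|\nabla\Phi_k|\ge|y|/3$ almost everywhere on the unit ball centered at $x+2y/|y|$. Comparing measures and using Hölder's inequality, we get
$$c_ne^{-(|x|+3)^2/2}\le\|L\|_p\,\gamma\{|\cdot|\ge|y|/3\}^{1/p'}\le C_ne^{-|y|^2/(36p')}.$$
Thus $|y|\le\sqrt{18p'}\,|x|+C_n$. With $\Lambda=5\sqrt{p'}$ it follows that $\Phi_k(x)\le\Lambda|x|^2/2+C_n$. Since $Q\phi_k=|\cdot|^2/2-\Phi_k^*$, the upper semicontinuous function $u=\max_kQ\phi_k$ satisfies $u(y)\le(1-1/\Lambda)|y|^2/2+C_n$.

Put $t=s/(1+s)$, so that $t<1/\Lambda$. The supremum
$$g(x)=\sup_y\Big(u(y)-\frac{1-t}2|x-y|^2\Big)$$
is then finite and attained. The function $(1+s)g+|\cdot|^2/2$ is convex with at most quadratic growth. Its gradient $S$ is therefore a Brenier map. Wherever $S(x)$ exists, it is the unique maximizer.

Testing with $y=x+\nabla\phi_k(x)$, and then using the definition of $Q$, gives
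$$\phi_k(x)+\frac t2|\nabla\phi_k(x)|^2\le g(x)\le\max_{m\le l\le n}\phi_l(x)+\frac t2|S(x)-x|^2.$$
This proves the second inequality of the lemma.

For the first, partition the domain of $S$ into Borel sets $\Omega_k$ on which $u(S)=Q\phi_k(S)$, and put $S_t=(1-t)I+tS$. For $x\in\Omega_k$, the point $S(x)$ minimizes
$$y\mapsto\Phi_k^*(y)-\tfrac12|y|^2+\tfrac{1-t}2|x-y|^2.$$
Hence $S_t(x)\in\partial\Phi_k^*(S(x))$, that is, $S(x)\in\partial\Phi_k(S_t(x))$.

By monotonicity, $|S_t(x)-S_t(x')|\ge(1-t)|x-x'|$. So $S_t$ is injective and sends $\gamma$ to an absolutely continuous measure $f_t\cdot\gamma$. It follows that $S=\nabla\Phi_k\circ S_t$ almost everywhere on $\Omega_k$. In particular $S\gamma$ has a density $f$. By (b), both $S$ and $\nabla\Phi_k$ are injective outside null sets. The densities therefore multiply:
$$f(S)=f_t(S_t)\,L_k(S)\quad\text{almost everywhere on }\Omega_k.\tag{7.1}$$

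We finish with McCann's convexity argument [14]. By (b), almost everywhere,
$$\log f_t(S_t(x))=\tfrac12\big(|S_t(x)|^2-|x|^2\big)-\log\det\big((1-t)I+t\nabla S(x)\big).$$
With $S$ fixed, the right side is a convex function of $t\in[0,1]$. It vanishes at $0$ and equals $\log f(S(x))$ at $1$. Hence $f_t(S_t)\le f(S)^t$. Since $0<f(S)<\infty$ almost everywhere, (7.1) gives $f(S)\le L_k(S)^{1+s}$ on $\Omega_k$. The bound on $f$ thus holds $f\cdot\gamma$-almost everywhere, and it is trivial where $f=0$. $\square$

**Theorem 7.1** *Assume that $\nu=L\cdot\mu$ with $L\in L^p(\mu)$ for some $p>1$. Then $|\nabla\phi_n-\nabla\phi|_H\to0$ almost surely.*

**Proof:** We may assume $p<\infty$. Fix $p_1\in(1,p)$, and take $s$ as in Lemma 7.1 with $(1+s)p_1\le p$. By Doob's inequality, the functions $\sup_{k\ge m}L_k^{1+s}$ are all dominated by one element of $L^{p_1}(\mu)$. Put
$$\delta_{m,s}=E\Big[\Big(\sup_{k\ge m}L_k^{1+s}-L\Big)^+\Big].$$
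Dominated convergence gives $\lim_{s\to0}\lim_{m\to\infty}\delta_{m,s}=0$.

Let $S$ and $f$ be given by Lemma 7.1, and put $\delta=E[(f-L)^+]\le\delta_{m,s}$. If $\delta>0$, the probability densities $(f-L)^\pm/\delta$ have $L^{p_1}$-norm at most $C/\delta$, and hence entropy at most $C\log(C/\delta)$. Here $C$ depends only on $p$, $p_1$ and $\|L\|_p$. Leave the common mass $f\wedge L$ in place, and apply Talagrand's inequality and the triangle inequality to the rest. This gives
$$d_H^2(f\cdot\mu,\nu)\le C\delta\log(C/\delta)\le C\sqrt{\delta_{m,s}}.$$
If $\delta=0$, this distance is zero. In both cases $E|S-I|^2\le(D+C\delta_{m,s}^{1/4})^2$.

Letting $n\to\infty$ in Lemma 7.1, we obtain
$$E\Big[\Big(\sup_{k\ge m}|\nabla\phi_k|^2-2(1+1/s)O_m\Big)^+\Big]\le(D+C\delta_{m,s}^{1/4})^2.$$
By Theorem 5.1, $O_m\to0$ almost surely. Let $m\to\infty$, using Fatou's lemma, and then let $s\to0$. We get
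$$E\big[\limsup_k|\nabla\phi_k|^2\big]\le D^2=E|\nabla\phi|^2.$$

On the other hand, the coordinates of $\nabla\phi_k$ in a fixed orthonormal basis converge almost surely to those of $\nabla\phi$. So $\liminf_k|\nabla\phi_k|\ge|\nabla\phi|$ almost surely. The two inequalities force $|\nabla\phi_k|\to|\nabla\phi|$ almost surely. Convergence of the norms and of the coordinates implies convergence in $H$. $\square$

**Remark 7.1** Theorems 4.1 and 7.1 leave open whether $E[L(\log^+L)^q]<\infty$ for some $q\ge2$ is sufficient for almost sure convergence in $H$. We do not claim that the exponent 2 is optimal.

## References

[1] V. I. Bogachev: *Gaussian Measures*. American Mathematical Society, 1998.

[2] V. I. Bogachev and A. V. Kolesnikov: "On the Monge–Ampère equation in infinite dimensions". Infin. Dimens. Anal. Quantum Probab. Relat. Top., **8**, 547–572, 2005.

[3] V. I. Bogachev and A. V. Kolesnikov: "Sobolev regularity for the Monge–Ampère equation in the Wiener space". arXiv:1110.1822.

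[4] Y. Brenier: "Polar factorization and monotone rearrangement of vector-valued functions". Comm. Pure Appl. Math., **44**, 375–417, 1991.

[5] L. A. Caffarelli: "Monotonicity properties of optimal transportation and the FKG and related inequalities". Comm. Math. Phys., **214**, 547–563, 2000.

[6] D. Cordero-Erausquin and A. Figalli: "Regularity of monotone transport maps between unbounded domains". Discrete Contin. Dyn. Syst., **39**, 7101–7112, 2019.

[7] A. Delalande and Q. Mérigot: "Quantitative stability of optimal transport maps under variations of the target measure". Duke Math. J., **172**, 3321–3357, 2023.

[8] S. Fang and V. Nolot: "Sobolev estimates for optimal transport maps on Gaussian spaces". arXiv:1207.4907.

[9] D. Feyel and A. S. Üstünel: "Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space". Probab. Theory Related Fields, **128**, 347–385, 2004. arXiv:math/0306323.

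[10] A. V. Kolesnikov: "Convexity inequalities and optimal transport of infinite-dimensional measures". J. Math. Pures Appl., **83**, 1373–1404, 2004.

[11] A. V. Kolesnikov: "Mass transportation and contractions". arXiv:1103.1479.

[12] F. Léger and M. Sylvestre: "A synthetic approach to comparison principles for variational problems, with applications to optimal transport". arXiv:2506.18884.

[13] R. J. McCann: "Existence and uniqueness of monotone measure-preserving maps". Duke Math. J., **80**, 309–323, 1995.

[14] R. J. McCann: "A convexity principle for interacting gases". Adv. Math., **128**, 153–179, 1997.

[15] C. Villani: *Optimal Transport, Old and New*. Springer, 2009.
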